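# HOW MANY STATIONARY POINTS OF A SMOOTHING SCHEME CAN SHARE A LIMIT? SHARP ORDERS FOR GENERIC BILEVEL PROGRAMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the componentwise smoothing of the KKT reformulation of a bilevel program with leader variables $x\in\mathbb R^n$, follower variables $y\in\mathbb R^p$ and no leader constraints. Take generic smooth data and a point $(\bar x,\bar y)$ at which the follower's constraints satisfy MFCQ. For fixed $n$, the largest possible number of stationary points whose $(x,y)$-components converge to this point has order $p^n$. The same holds for local minimizers. If every complementarity pair is smoothed with a different power of the parameter, these numbers drop to $O(p^{\lfloor n/2\rfloor})$ and to at most one. For $n\ge2$ the exponent $\lfloor n/2\rfloor$ cannot be improved. On an open set of bilevel programs it is forced on every approximation by nonlinear programs that keeps the objective, is nondegenerate, approximates the feasible set continuously and has weakly stationary limits. For even $n$ the leading constants also agree.

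**KEYWORDS:** bilevel program, complementarity constraints, smoothing scheme, genericity, lower bound, cyclic polytope.

**MSC:** 90C30, 90C31, 90C33.

## 1. INTRODUCTION

We consider the bilevel program

$$\min_{x,y}F(x,y)\quad\text{s.t.}\quad y\ \text{solves}\ \min_y\{f(x,y)\mid s_i(x,y)\ge0,\ i=1,\dots,m\},\tag{1.1}$$

with $x\in\mathbb R^n$, $y\in\mathbb R^p$ and data of class at least $C^3$. Put

$$z=(x,y),\qquad b=\nabla_yf,\qquad a_i=\nabla_ys_i,\qquad h(z,\lambda)=b(z)-\sum_i\lambda_ia_i(z).$$

Replacing the follower's problem by its Karush-Kuhn-Tucker (KKT) conditions gives a mathematical program with complementarity constraints (MPCC),

$$(\mathcal P):\quad\min F(z)\quad\text{s.t.}\quad h(z,\lambda)=0,\quad\lambda,s(z)\ge0,\quad\lambda_is_i(z)=0,\ i=1,\dots,m.$$

For a vector $t>0$, its smoothing is

$$(\mathcal Q(t)):\quad\min F(z)\quad\text{s.t.}\quad h(z,\lambda)=0,\quad\lambda,s(z)\ge0,\quad\lambda_is_i(z)=t_i,\ i=1,\dots,m.$$

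We compare two one-parametric schemes:

$$\mathcal Q_\tau=\mathcal Q(\tau,\dots,\tau),\qquad\mathcal G_\tau=\mathcal Q(\tau^{g_1},\dots,\tau^{g_m}),\quad0<g_1<\dots<g_m .$$

The first is the usual scheme, and amounts to a logarithmic barrier for the follower. We call the second the *graded* scheme. Its exponents may be arbitrarily close to 1.

Bouza and Quintana [1] compare seven parametric schemes for MPCC. For a generic MPCC, four of them, including $\mathcal Q_\tau$, are regular in the sense of Jongen, Jonker and Twilt (JJT). They propose extending the study to the MPCCs that come from bilevel programs. These are not generic MPCCs, because $F$ does not depend on $\lambda$.

For a generic MPCC the behavior near $\tau=0$ is simple. All C-stationary points are nondegenerate [9], and each is approached by exactly one stationary point of $\mathcal Q_\tau$; see Bouza and Still [2] and Lämmel and Shikhman [10]. For $\mathcal P$, the closest work is that of Bouza Allende and Still [3], who showed that MPCC-LICQ is still generic while nondegeneracy is not. Dempe and Dutta [5] showed that a local minimizer of $\mathcal P$ need not give one of (1.1). See [6, 13] for recent work on barrier smoothing, and [7] for the genericity of regularity assumptions on the follower. To our knowledge, the number of stationary points that can share a limit has not been determined.

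A feasible point of $\mathcal Q(t)$ is determined by its $z$-component. We count the stationary points whose $z$-components converge to the same $\bar z$; their multipliers $\lambda$ may have different limits. The upper bounds below hold for almost every affine perturbation of $C^\infty$ data, for every $m$, at each $\bar z$ where the follower's constraints satisfy MFCQ. The lower bounds hold on open sets of problems with $m=n+p$. Let

$$\ell=\lfloor n/2\rfloor,\qquad\nu=\lfloor(n+p-1)/2\rfloor .$$

1. For $\mathcal Q_\tau$ the number is at most $2^n\binom{n+p-1}{n}$ (Theorem 3.1). It can be at least $\lfloor p/n\rfloor^n$, with at least $2^{-n}\lfloor p/n\rfloor^n$ local minimizers (Theorem 5.1). For $n=1$ the maximum is exactly $p$.
2. For $\mathcal G_\tau$ and fixed $n$, it is $O(p^\ell)$, and at most $\binom\nu\ell+O(p^{\ell-1})$ if $n$ is even. At most one of the points is a local minimizer (Theorem 3.2).
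3. For $n\ge2$ there is an open set of problems on which every admissible approximation (Definition 5.1) has at least $\binom{\nu-1}{\ell}$ such points (Theorem 5.2). The approximation may depend on the problem and may use any number of auxiliary variables.

Thus the exponent of the usual scheme can be halved, and no admissible approximation does better. We also show that the other three generically regular schemes of [1] fail to be JJT-regular on an open set of bilevel programs (Proposition 5.1).

Section 2 contains definitions and tools. Section 3 proves the upper bounds under a regularity condition, and Section 4 shows that this condition is generic. Section 5 gives the examples and lower bounds.

Throughout, $|\cdot|$ denotes the Euclidean norm or the cardinality, and $\lambda_I$ is the subvector of $\lambda$ with indices in $I$. The projection of the feasible set of $\mathcal P$ to the $z$-space is $Z$. It is the feasible set of (1.1) when the follower's problems are convex and have Slater points.

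## 2. PRELIMINARIES

### 2.1. Stationary points

The Lagrangian of $\mathcal Q(t)$ is $F-w^Th-\sum_i\delta_i(\lambda_is_i-t_i)$. Put $c_i=\delta_i\lambda_i$ and abbreviate $\sigma_i=a_i(z)^Tw$. The stationary (KKT) points are the solutions with $\lambda,s\ge0$ of

$$\nabla F-D_zh^Tw-\sum_ic_i\nabla s_i=0,\qquad h=0,\tag{2.1}$$

$$\lambda_is_i=t_i,\qquad c_is_i=\lambda_i\sigma_i,\qquad i=1,\dots,m.\tag{2.2}$$

For $t=0$, (2.2) forces $c_is_i=\lambda_i\sigma_i=0$, and the system describes the weakly stationary (W-stationary) points of $\mathcal P$. We call its solutions $(z,\lambda,w,c)$ *W-solutions*.

For $t_i>0$, equations (2.2) define a regular surface in the variables $(\lambda_i,s_i,c_i,\sigma_i)$ with $\lambda_i,s_i>0$. We use three descriptions of it as a graph:

$$\lambda_i=t_i/s_i,\qquad c_i=t_i\sigma_i/s_i^2;\tag{2.3}$$

$$s_i=t_i/\lambda_i,\qquad\sigma_i=t_ic_i/\lambda_i^2;\tag{2.4}$$

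$$s_i=\sqrt{t_i\sigma_i/c_i},\qquad\lambda_i=\sqrt{t_ic_i/\sigma_i}\qquad(\text{where }c_i\sigma_i>0).\tag{2.5}$$

A stationary point is nondegenerate, or of *Type 1*, if LICQ and strict complementarity hold and the Hessian of the Lagrangian is nonsingular on the tangent space. For $\mathcal Q(t)$ this means that the Jacobian of (2.1)-(2.2) is nonsingular. Replacing (2.2) by one of (2.3)-(2.5) multiplies the Jacobian at a solution by an invertible matrix, so it preserves this property.

We say that *MFCQ holds at* $\bar z$ if $s(\bar z)\ge0$ and the vectors $a_i(\bar z)$ with $s_i(\bar z)=0$ are positively linearly independent.

**Definition 2.1.** *The multiplicity $\mu(\bar z)$ of a scheme at $\bar z$ is the supremum of the integers $\mu$ with the following property: for some sequence $\tau_k\to0^+$, the $k$-th problem has $\mu$ different stationary points, and their $z$-components all tend to $\bar z$. Counting local minimizers instead defines $\mu^{\min}(\bar z)$.*

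### 2.2. Regular bilevel programs

For a W-solution put $I=\{i\mid s_i=0\}$ and $T=\{i\mid\lambda_i=0\}$. Then $\lambda_T=0$, $c_i=0$ for $i\notin I$, and the remaining unknowns $\xi=(z,(\lambda_i)_{i\notin T},w,c_I)$ solve the square system

$$\Psi_{I,T}(\xi):=\Big(\nabla F-D_zh^Tw-\sum_{i\in I}c_i\nabla s_i,\ \ (\sigma_i)_{i\notin T},\ \ h,\ \ s_I\Big)=0.\tag{2.6}$$

If $w=0$, then $(z,c_I)$ solves

$$\nabla F-\sum_{i\in I}c_i\nabla s_i=0,\qquad s_I=0.\tag{2.7}$$

In that case let $A$ be the matrix with columns $a_i(z)$, $i\in I$. With $A$, $b=b(z)$ and $c_I$ fixed, we consider the following system in $(\lambda_I,v)$:

$$A\lambda_I=b,\qquad\lambda_i^2\,a_i^Tv=c_i,\quad i\in I.\tag{2.8}$$

Its solutions with $\lambda_I>0$ give the critical points of $\sum_{i\in I}c_i/\lambda_i$ on the follower's multiplier set $\Lambda=\{\lambda_I\ge0\mid A\lambda_I=b\}$.

**Definition 2.2.** *Problem (1.1) is regular if the following conditions hold.*

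**(G1)** *(MPCC-LICQ) At every feasible point of $\mathcal P$, the equations*
$$D_zh^Tw+\sum_ic_i\nabla s_i=0,\qquad c_is_i=\lambda_i\sigma_i=0,\quad i=1,\dots,m,$$
*imply $(w,c)=0$.*

**(G2)** *At every W-solution with $w\ne0$, the Jacobian of (2.6) is nonsingular and $c_i\sigma_i\neq0$ for $i\in I\cap T$. Two such W-solutions with the same $z$ coincide.*

**(G3)** *At every W-solution with $w=0$:*

- *the Jacobian of (2.7) is nonsingular and $c_i\ne0$ for $i\in I$;*
- *any $p$ or fewer of the vectors $b$, $a_i$ $(i\in I)$ are linearly independent;*
- *the Jacobian of (2.8) is nonsingular at each solution with $\lambda_I>0$.*

Condition (G1) and the distinction between $w\ne0$ and $w=0$ go back to [3].

### 2.3. Tools

**Lemma 2.1.** (Parameterized Sard lemma, cf. [8]) *If $0$ is a regular value of a $C^\infty$ map $\phi(\xi,\theta)$ on an open set, then it is a regular value of $\phi(\cdot,\theta)$ for almost all $\theta$.*

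**Lemma 2.2.** (Multihomogeneous Bézout bound, cf. [11]) *A system of $d+d'$ equations of bidegree $(2,1)$ on $\mathbb{CP}^d\times\mathbb{CP}^{d'}$ has at most $2^d\binom{d+d'}{d}$ isolated solutions.*

**Lemma 2.3.** (Morse inequalities, cf. [8]) *Let $\mathcal M^\alpha$ denote the lower level sets of a nonlinear program with $C^3$ data, and let $\alpha<\alpha'$. Suppose that $\mathcal M^{\alpha'}$ is compact, LICQ holds on it, its stationary points are of Type 1, and none has value $\alpha$ or $\alpha'$. Then the number of stationary points with value in $(\alpha,\alpha')$ is at least $\dim H_*(\mathcal M^{\alpha'},\mathcal M^\alpha;\mathbb R)$.*

## 3. LIMIT POINTS OF THE SCHEMES: UPPER BOUNDS

In this section (1.1) is regular and MFCQ holds at $\bar z$.

**Lemma 3.1.** *Let $t^k\to0$, and let $(z^k,\lambda^k)$ be feasible for $\mathcal Q(t^k)$ with $z^k\to\bar z$. Then $\lambda^k$ is bounded and LICQ holds at $(z^k,\lambda^k)$ for large $k$. If the points are stationary, the multipliers $(w^k,c^k)$ are bounded, and every accumulation point of $(z^k,\lambda^k,w^k,c^k)$ is a W-solution.*

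**Proof:** If $|\lambda^k|\to\infty$ along a subsequence, an accumulation point of $\lambda^k/|\lambda^k|$ contradicts MFCQ.

If LICQ fails, there is $(w^k,c^k)\neq0$ solving (2.1)-(2.2) without the term $\nabla F$. Suppose this happens infinitely often, or the multipliers are unbounded. Dividing by $|(w^k,c^k)|$ and passing to the limit along a subsequence contradicts (G1). The last claim follows by continuity. □

In particular, local minimizers near $\bar z$ are stationary for small $t$.

Call $\bar z$ *flat* if some W-solution $(\bar z,\lambda,0,\bar c)$ exists. In that case $(\bar z,\lambda,0,\bar c)$ is a W-solution for every multiplier $\lambda$ of the follower. By (G1), there are no other W-solutions over $\bar z$.

**Lemma 3.2.** *If $\bar z$ is not flat, then for small $t$ the problem $\mathcal Q(t)$ has at most one stationary point with $z$ near $\bar z$, and it is of Type 1.*

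**Proof:** By (G2) there is at most one W-solution over $\bar z$. By Lemma 3.1, stationary points with $t\to0$ and $z\to\bar z$ converge to it. If such points exist, then (2.2) and (G2) give $\bar c_i\bar\sigma_i>0$ for $i\in I\cap T$.

Use (2.3) for $i\notin I$, (2.4) for $i\notin T$, and (2.5) for $i\in I\cap T$. The resulting system is smooth in the unknowns and in the parameters $\sqrt{t_i}$. At $t=0$ it consists of $\lambda_T=0$, $c_i=0$ for $i\notin I$, and (2.6). Its Jacobian is therefore nonsingular, and the implicit function theorem applies. □

For a flat point, $I$, $A$, $b$ and $\Lambda$ refer to $\bar z$, and $\bar a_i=a_i(\bar z)$. Put $q=|I|$ and $d=q-p$. By (G3), the gradients $\nabla s_i(\bar z)$, $i\in I$, are independent, and

$$\text{every }\lambda_I\in\Lambda\text{ has at least }p\text{ positive components.}\tag{3.1}$$

Hence $0\le d\le n$.

### 3.1. Case $\mathcal Q_\tau$

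**Theorem 3.1.** *Let (1.1) be regular and let MFCQ hold at $\bar z$. For the scheme $\mathcal Q_\tau$,*
$$\mu(\bar z)\le2^n\binom{n+p-1}{n},$$
*and $\mu(\bar z)\le p$ if $n=1$. For small $\tau$, all stationary points with $z$ near $\bar z$ are of Type 1.*

**Proof:** By Lemma 3.2 we may assume that $\bar z$ is flat. Take a sequence of stationary points with $\tau\to0$ and $z\to\bar z$, and put $v=w/\tau$. By (2.4),
$$\lambda_i^2\,a_i(z)^Tv=c_i,\qquad i\in I.$$
Along a subsequence $\lambda_I\to\bar\lambda\in\Lambda$. By (3.1) and (G3), the vectors $\bar a_i$ with $\bar\lambda_i>0$ span $\mathbb R^p$. So $v$ is bounded, and we may assume $v\to\bar v$. Then $(\bar\lambda,\bar v)$ solves (2.8), and $\bar\lambda>0$ because $\bar c_i\ne0$.

Substitute $w=\tau v$ in (2.1). Use (2.3) for $i\notin I$. For $i\in I$ use (2.4), with its second equation divided by $\tau$. At $\tau=0$ the system reads
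$$\lambda_i=c_i=0\ (i\notin I);\qquad(2.7);\qquad h=0,\quad a_i^Tv=c_i/\lambda_i^2\ (i\in I).$$
Its Jacobian is block triangular, and the diagonal blocks are nonsingular by (G3). So for small $\tau$ there is only one solution near the limit, and it is of Type 1. Consequently $\mu(\bar z)$ is at most the number of solutions of (2.8) with $\lambda_I>0$.

To count these, complete the complex affine space $\{A\lambda_I=b\}$ to $\mathbb{CP}^d$, and regard $v\neq0$ as a point of $\mathbb{CP}^{p-1}$. Equality of the $q$ quantities $\lambda_i^2\bar a_i^Tv/\bar c_i$ gives $q-1$ equations of bidegree $(2,1)$. Where the common value is nonzero, exactly one scaling of $v$ makes it 1. Thus different nonsingular solutions of (2.8) give different isolated solutions. By Lemma 2.2 their number is at most
$$2^d\binom{d+p-1}{d}\le2^n\binom{n+p-1}{n}.$$

Now let $n=1$. The case $d=0$ is trivial, so let $d=1$. On the line $\{A\lambda_I=b\}$, the $\lambda_i$ are nonconstant and pairwise nonproportional affine functions, by (G3). The critical points of $\sum\bar c_i/\lambda_i$ are the zeros of a sum $\sum e_i\lambda_i^{-2}$ with all $e_i\ne0$.

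We claim that such a sum of $q$ terms, with any exponent $-j<0$, has at most $q-1$ zeros on an interval where all $\lambda_i>0$. Number the terms $1,\dots,q$, multiply by $\lambda_1^j$, and take $\lambda_2/\lambda_1$ as the new variable. Each $\lambda_i/\lambda_1$ is affine in it. Differentiation gives a sum of the same kind with $q-1$ terms, so the claim follows from Rolle's theorem by induction. Here $q-1=p$. □

### 3.2. Case $\mathcal G_\tau$

Distinct powers of a parameter are the classical remedy for degeneracy in linear programming [4]. Here they push the multipliers to vertices of $\Lambda$. The count in Step 3 below adapts Seidel's proof of the asymptotic upper bound theorem [12].

**Theorem 3.2.** *Let (1.1) be regular and let MFCQ hold at $\bar z$. For the scheme $\mathcal G_\tau$,*
$$\mu(\bar z)\le2\sum_{0\le j<n/2}\binom{n+p-1}{j}+\begin{cases}\binom{\nu}{n/2},&n\text{ even},\\0,&n\text{ odd},\end{cases}\qquad\qquad\mu^{\min}(\bar z)\le1.$$
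*For small $\tau$, all stationary points with $z$ near $\bar z$ are of Type 1.*

**Proof:** Again we may assume that $\bar z$ is flat. Let $\iota=\min I$, $t_i=\tau^{g_i}$ and $\epsilon_i=\sqrt{t_i/t_\iota}$ for $i\in I$. Then $\epsilon_\iota=1$, and the other $\epsilon_i$ tend to 0.

*Step 1: the limits are vertices.* Take a sequence of stationary points with $\tau\to0$ and $z\to\bar z$, and put $v=w/t_\iota$. Then
$$\lambda_i^2\,a_i(z)^Tv=\epsilon_i^2c_i,\qquad i\in I.\tag{3.2}$$
As in Theorem 3.1, we may assume $(\lambda_I,v)\to(\bar\lambda,\bar v)$. Let $B$ be the support of $\bar\lambda$, and let $J=I\setminus B$.

Equation (3.2) for $i=\iota$ gives $\iota\in B$ and $\bar v\ne0$. For $i\in B\setminus\{\iota\}$ it gives $\bar a_i^T\bar v=0$. At most $p-1$ of the $\bar a_i$ are orthogonal to $\bar v$. Together with (3.1), this shows that $|B|=p$ and that $\bar a_j^T\bar v\ne0$ for $j\in J$. Hence $\bar\lambda$ is a vertex of $\Lambda$, it determines $\bar v$, and by (3.2)
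$$\operatorname{sign}(\bar a_j^T\bar v)=\operatorname{sign}\bar c_j,\qquad j\in J.\tag{3.3}$$

*Step 2: at most one stationary point per vertex.* Substitute $w=t_\iota v$. Use (2.3) for $i\notin I$, (2.4) for $i\in B$, and (2.5) for $j\in J$. The last two become
$$s_i=t_\iota\epsilon_i^2/\lambda_i,\qquad a_i^Tv=\epsilon_i^2c_i/\lambda_i^2\qquad(i\in B),$$
$$s_j=t_\iota\epsilon_j\sqrt{a_j^Tv/c_j},\qquad\lambda_j=\epsilon_j\sqrt{c_j/(a_j^Tv)}\qquad(j\in J).$$
By (3.3), the system is smooth near the limit. Its parameters are $t_\iota$, the $\epsilon_i$ with $i\neq\iota$, and the $t_i$ with $i\notin I$. When they vanish, the system reads
$$\lambda_i=c_i=0\ (i\notin I);\qquad(2.7);\qquad\lambda_J=0;\qquad h=0;\qquad a_i^Tv=\epsilon_i^2c_i/\lambda_i^2\ (i\in B).$$
After the first block, these equations determine in turn $(z,c_I)$, $\lambda_J$, $\lambda_B$ and $v$, each with a nonsingular Jacobian. The implicit function theorem gives local uniqueness and Type 1.

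*Step 3: counting the vertices.* Let $J^\pm=\{j\in J\mid\pm\bar c_j>0\}$. For $\lambda_I\in\Lambda$, the identity $\bar v^TA(\lambda_I-\bar\lambda)=0$ says
$$\frac{\bar c_\iota(\bar\lambda_\iota-\lambda_\iota)}{\bar\lambda_\iota^2}=\sum_{j\in J}(\bar a_j^T\bar v)\,\lambda_j .$$
Moreover, $\lambda_J=0$ implies $\lambda_I=\bar\lambda$. By (3.3), $\bar\lambda$ is therefore the unique maximizer of $\bar c_\iota\lambda_\iota$ on the face $\{\lambda_{J^-}=0\}$ of $\Lambda$. It is also the unique minimizer on the face $\{\lambda_{J^+}=0\}$. So each of the sets $J^-$ and $J^+$ determines $\bar\lambda$.

These sets lie in $I\setminus\{\iota\}$, which has at most $n+p-1$ elements, and $|J^+|+|J^-|=d\le n$. The sum in the statement bounds the number of vertices for which one of the two sets has fewer than $n/2$ elements.

For the other vertices, $n$ is even and $|J^+|=|J^-|=n/2$. One of the two sign classes of $\bar c$ in $I\setminus\{\iota\}$ has at most $\nu$ elements. So there are at most $\binom{\nu}{n/2}$ such vertices.

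*Step 4: local minimizers.* By Step 3, at most one vertex has $J^-=\emptyset$. It suffices to show that, if $j\in J^-$, the stationary points violate the second-order necessary condition for small $\tau$.

Write $\dot s_i=\nabla s_i^T\dot z$. The tangent vectors $(\dot z,\dot\lambda)$ are given by
$$\lambda_i\dot s_i+s_i\dot\lambda_i=0\quad(i=1,\dots,m),\qquad D_zh\,\dot z=\sum_i\dot\lambda_ia_i.$$
For $i\in I$ we have $s_i/\lambda_i=\sigma_i/c_i=O(t_\iota)$. Given $\dot\lambda_I$, let $\dot z$ be the least-norm solution of the equations with $i\in I$. Then $|\dot z|=O(t_\iota)|\dot\lambda_I|$. The equations with $i\notin I$ determine $\dot\lambda_i=o(1)|\dot z|$.

The last equation now has the form $(A+o(1))\dot\lambda_I=0$. It has a bounded solution with $\dot\lambda_j=1$ and $\dot\lambda_{J\setminus\{j\}}=0$. On this tangent vector, the Hessian of the Lagrangian equals
$$O\big(|\dot z|^2+|w||\dot z|\big)-2\sum_{i=1}^m\delta_i\dot\lambda_i\dot s_i=O(t_\iota^2)+2\sum_{i\in I}\frac{\sigma_i}{\lambda_i}\dot\lambda_i^2=t_\iota\Big(O(1)+\frac{2a_j^Tv}{\lambda_j}\Big),$$
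where we used $\delta_is_i=\sigma_i$. This is negative for small $\tau$, because $\bar a_j^T\bar v<0$ and $\lambda_j\to0^+$. □

## 4. GENERICITY OF THE REGULARITY CONDITION

For $\theta=(e,\beta,\alpha,\gamma)$ we consider the affine perturbations

$$F+e^Tz,\qquad f+\beta^Ty,\qquad s_i+\alpha_i^Ty+\gamma_i,\quad i=1,\dots,m.\tag{4.1}$$

They preserve linearity and convexity of the follower's problem.

**Theorem 4.1.** *Let $F,f,s$ be of class $C^\infty$. For almost all $\theta$, the perturbed problem is regular.*

**Proof:** There are finitely many pairs $I,T$ with $I\cup T=\{1,\dots,m\}$, so we may treat them one at a time.

*(G1).* Fix $\lambda_T=0$ and consider $(z,(\lambda_i)_{i\notin T})\mapsto(h,s_I)$. Its derivative with respect to $(\beta,\gamma_I)$ is the identity. By Lemma 2.1, zero is a regular value for almost all $\theta$. This is (G1).

*(G2).* Work on the open set $w\ne0$. There, the parameters $\alpha_i$ move $\sigma_1,\dots,\sigma_m$ independently. The parameters $e$, $\beta$ and $\gamma_I$ move the first, third and fourth block of (2.6), respectively, and nothing else. Hence $\Psi_{I,T}$ is a submersion in $(\xi,\theta)$, and Lemma 2.1 gives the nonsingular Jacobian.

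The map remains a submersion if we append $\sigma_i$, or the variable $c_i$, for one $i\in I\cap T$. There are then more equations than unknowns $\xi$, so for almost all $\theta$ there is no solution.

It remains to separate the $z$-components. The zeros of $\Psi_{I,T}$ with $w\neq0$ and nonsingular Jacobian lie on countably many smooth local branches $\xi(\theta)$. On a branch, let $\mathcal V(\theta)$ be the value of the perturbed objective. It is a critical value of $F-w^Th-\sum c_is_i$ as a function of $\xi$. Therefore
$$\partial_\beta\mathcal V=-w,\qquad\partial_{\gamma_i}\mathcal V=-c_i,\qquad\partial_{\alpha_i}\mathcal V=\lambda_iw-c_iy.\tag{4.2}$$

Take two branches, possibly for different pairs $I,T$. The set $\{\mathcal V_1=\mathcal V_2,\ \nabla\mathcal V_1\ne\nabla\mathcal V_2\}$ is a hypersurface, so it has measure zero. Outside these countably many sets, $z_1=z_2$ implies $\mathcal V_1=\mathcal V_2$, and hence $\nabla\mathcal V_1=\nabla\mathcal V_2$. By (4.2) the two solutions have the same $w$ and $c$. Since $w\neq0$, they also have the same $\lambda$.

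*(G3).* The map
$$(z,c_I,\theta)\mapsto\Big(\nabla F-\sum_{i\in I}c_i\nabla s_i,\ s_I;\ c_I,\ A,\ b\Big)$$
is a submersion. Indeed, $c_I$, $\alpha$ and $\beta$ control the last three blocks, after which $e$ and $\gamma$ correct the first two. Lemma 2.1 gives the nonsingularity of (2.7). Moreover, the zero set $\Sigma$ of the first two blocks is a manifold whose dimension is that of the parameter space, and $(c_I,A,b)$ is a submersion on $\Sigma$.

The triples $(c_I,A,b)$ that violate the other requirements of (G3) form a semialgebraic set. We claim that it has measure zero. This is clear for the requirement $c_i\ne0$ and for linear independence. Fix $(A,b)$ satisfying the latter and such that $\Lambda$ has a positive point. Then
$$\{\lambda_I>0\mid A\lambda_I=b\}\times\mathbb R^p\to\mathbb R^{|I|},\qquad(\lambda_I,v)\mapsto(\lambda_i^2a_i^Tv)_{i\in I},$$
is a smooth map between manifolds of equal dimension. The last requirement of (G3) says that $c_I$ is a regular value of it. The theorems of Sard and Fubini prove the claim.

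The preimage of a null set under a submersion is null, so the exceptional points form a null subset of $\Sigma$. Its projection to the parameter space is null as well, since the dimensions agree. □

## 5. EXAMPLES AND LOWER BOUNDS

Each neighborhood in this section is open in the strong $C^3$ topology and contains all small perturbations (4.1) of its center. By Theorem 4.1, the lower bounds therefore apply to regular problems.

### 5.1. The other schemes

The other three schemes shown in [1] to be generically JJT-regular replace complementarity as follows:

- $\mathcal P_\tau$: $\ \lambda,s\ge0$ and $\lambda^Ts=\tau$;
- $\mathcal R^S_\tau$: $\ \lambda,s\ge0$ and $\lambda_is_i\le\tau$;
- $\mathcal R^{LF}_\tau$: $\ \lambda_is_i\le\tau^2\le(\lambda_i+\tau)(s_i+\tau)$.

In a JJT-regular problem, all but countably many generalized critical points are of Type 1, and hence isolated for fixed $\tau$ [8].

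**Proposition 5.1.** *There is a nonempty open set of bilevel programs with $n=p=1$ and $m=3$ for which none of these three schemes is JJT-regular on $(0,1]$.*

**Proof:** Take $F=x^2+y^2$, $f=(y-x)^2/2$ and $s=(1+y,\,1-y,\,2+y)$. Let $\tau\in[1/2,1]$. At $z=0$, the equations $h=0$ and $\lambda^Ts=\tau$ are independent linear equations in $\lambda\in\mathbb R^3$. Their solution $\lambda=\frac\tau5(1,2,1)$ satisfies all the inequalities above strictly.

For nearby data, $\nabla F$ has a zero $\bar z$ near 0. At $\bar z$ the two equations still have a segment of solutions satisfying the inequalities. This segment consists of stationary points of all three problems, and none of them is isolated. □

### 5.2. Smoothing with comparable parameters

The next result covers $\mathcal Q_\tau$ and also fixed unequal weights, such as those in the experiments of [1]. The construction uses alternating terms that dominate in turn, as in the usual proof that Descartes' rule of signs is sharp.

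**Theorem 5.1.** *Let $p=r_1+\dots+r_n$ with integers $r_j\ge1$, let $m=n+p$, and let $R\ge1$. There is a linear bilevel program with a neighborhood in which every problem has a point $\bar z\in Z$, satisfying MFCQ, with the following properties.*

*(a) For every small $t>0$ with $\max t_i\le R\min t_i$, the problem $\mathcal Q(t)$ has at least $\prod_jr_j$ stationary points with $|z-\bar z|=O(|t|)$. At least $\prod_j\lceil r_j/2\rceil$ of them are local minimizers.*

*(b) If some $r_j$ is even, $\bar z$ is not a local minimizer of $F$ on $Z$.*

**Proof:** Put $L=16R+1$. A *block* of size $r$ has variables $x,y_1,\dots,y_r$ and data
$$s_0=x-y_1-\dots-y_{r-1}+y_r,\qquad s_i=y_i\quad(1\le i\le r),$$
$$f=\sum_{i=1}^{r-1}L^iy_i+2L^ry_r,\qquad F=\sum_{i=0}^r\kappa_is_i,$$
where $\kappa_i=(-L)^i$ for $i<r$ and $\kappa_r=-(-L)^r$. The direction $(1,\dots,1,r)$ in $y$ increases every $s_i$, so MFCQ holds. The solutions of $h=0$ are
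$$\lambda_0=u,\qquad\lambda_i=L^i+u\quad(0<i<r),\qquad\lambda_r=2L^r-u.\tag{5.1}$$

For weights $\omega_i\in[1,R]$, put $\Phi(u)=\sum_i\omega_i\kappa_i/\lambda_i$. Then
$$u\,\Phi'(u)=-\sum_{i=0}^r(-1)^i\omega_i\frac{uL^i}{\lambda_i^2}.$$
Let $u=L^l$ with $0\le l\le r$. Then $\lambda_l\le2L^l$, and $\lambda_i\ge\max\{L^i,L^l\}$ for all $i$. Hence
$$(-1)^{l+1}L^l\,\Phi'(L^l)\ \ge\ \frac14-R\sum_{i\ne l}L^{-|i-l|}\ \ge\ \frac14-\frac{2R}{L-1}=\frac18.\tag{5.2}$$

Take $n$ blocks of sizes $r_1,\dots,r_n$ in separate variables, and add their objectives at each level. The map $z\mapsto s$ is a linear isomorphism of $\mathbb R^{n+p}$. Now $u$ is a vector, which we restrict to the box $U=\prod_j[1,L^{r_j}]$, and $\Phi$ is the sum of the functions of the blocks.

Consider data that are $C^2$-close to these on the unit ball. Then $s$ has a local inverse $\zeta$, and MFCQ holds at $\bar z=\zeta(0)$. For small $t$, and $\lambda$ in a compact subset of the positive orthant, the constraints of $\mathcal Q(t)$ near $\bar z$ read
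$$z=\zeta(t/\lambda),\qquad h(\zeta(t/\lambda),\lambda)=0,$$
with componentwise division. The second equation is $C^1$-close to the linear system solved by (5.1). So it has a solution $\lambda(u)$ that is $C^1$-close to (5.1) on $U$. Taking $t=0$ shows that $\bar z\in Z$. For $t>0$, LICQ holds at these points and $u$ is a local coordinate on the feasible set.

Put $\omega=t/\min t_i$ and $G(u)=F(\zeta(t/\lambda(u)))/\min t_i$. Then
$$\nabla G(u)=-\sum_i\omega_i\,\partial_i(F\circ\zeta)\,\frac{\nabla\lambda_i(u)}{\lambda_i(u)^2}.$$
If the neighborhood and $t$ are small, this is as close to $\nabla\Phi$ as we wish, uniformly in $u\in U$ and $\omega\in[1,R]^m$. By (5.2), $\partial G/\partial u_j$ has sign $(-1)^{l+1}$ wherever $u_j=L^l$.

Consider the $\prod r_j$ cells $\prod_j[L^{l_j},L^{l_j+1}]$ of $U$. By the Poincaré-Miranda theorem, each has a critical point of $G$ in its interior. If all $l_j$ are even, the signs show that the minimum of $G$ over the cell is attained in the interior. This proves (a).

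For (b), take a block with even $r$. Choose $u=2L^r$ in this block and $u=1$ in the others. The component $\lambda_r$ of this block vanishes. All other components of $\lambda$ are positive, and their vectors $a_i$ span $\mathbb R^p$. So a multiplier with the same support exists for nearby data and nearby $z$.

Hence the curve on which this $s_r$ increases from 0, while all other $s_i$ stay 0, lies in $Z$ near $\bar z$. Along it, $F$ has derivative close to $\kappa_r=-L^r<0$. □

If all $r_j$ are even, the leader's reduced objective in the unperturbed example is $\sum_j\min\{x_j,L^{r_j}x_j\}$. This function has no Clarke stationary point at all.

### 5.3. Arbitrary admissible approximations

We now allow any sequence of programs
$$(\mathcal E_k):\quad\min F(z)\quad\text{s.t.}\quad(z,u)\in\mathcal M_k,$$
where $\mathcal M_k$ is described by finitely many $C^3$ equations and inequalities. The constraints and the dimension of $u$ may depend on $k$ and on the problem in any way.

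**Definition 5.1.** *The sequence $(\mathcal E_k)$ is an admissible approximation if the following hold for every compact $K\subset\mathbb R^{n+p}$, with $\mathcal M_k(K)=\{(z,u)\in\mathcal M_k\mid z\in K\}$.*

**(A1)** *For large $k$, the set $\mathcal M_k(K)$ is compact, LICQ holds on it, and the stationary points of $\mathcal E_k$ in it are of Type 1.*

**(A2)** *The distance from $z$ to $Z$ tends to 0 uniformly on $\mathcal M_k(K)$. For large $k$ there are continuous maps $Z\cap K\to\mathcal M_k$ whose $z$-components tend uniformly to the identity.*

**(A3)** *As $k\to\infty$, the $z$-components of stationary points accumulate only at $z$-components of W-stationary points of $\mathcal P$.*

The nondegeneracy in (A1) is what JJT-regularity provides for all but countably many values of the parameter.

**Theorem 5.2.** *Let $n\ge2$, $p\ge1$ and $m=n+p$. There is a bilevel program with a strongly convex quadratic leader objective and a linear follower, and a neighborhood $\mathcal U$ of it, with the following property. Every problem in $\mathcal U$ has a point $\bar z$, satisfying MFCQ, such that every admissible approximation has, for large $k$, at least*
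$$\binom{\nu-1}{\ell}$$
*stationary points whose $z$-components tend to $\bar z$.*

**Proof:** *Step 1: the example.* We use standard facts on cyclic polytopes [14]. Let the rows of $V\in\mathbb R^{m\times n}$ be the vertices of a cyclic $n$-polytope, in their natural order, with 0 in its interior. Let $\Delta$ be its boundary complex, including the empty face. Put
$$N=\{i\text{ even}\mid2\le i\le m-1\},\qquad|N|=\nu .$$

Every set of at most $\ell$ vertices is a face. By Gale's evenness condition, a maximal run of consecutive indices in a facet has even length unless it contains 1 or $m$. In all cases at most half of the run lies in $N$. So a face has at most $\ell$ elements in $N$. The subcomplex $\Delta_N$ induced on $N$ is therefore the $(\ell-1)$-skeleton of a simplex with $\nu$ vertices, and
$$\dim\tilde H_{\ell-1}(\Delta_N)=\binom{\nu-1}{\ell}.\tag{5.3}$$

Choose $A\in\mathbb R^{p\times m}$ of rank $p$ with $AV=0$, and let $\mathbf 1$ be the vector of ones. Put $\kappa_i=-1$ for $i\in N$ and $\kappa_i=1$ otherwise. The example is
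$$s^0=Vx+A^Ty,\qquad f^0=(A\mathbf 1)^Ty,\qquad F^0=\kappa^Ts^0+\tfrac12|s^0|^2.\tag{5.4}$$
Let $\mathcal U$ consist of the data with $|s(0)|<\delta$ whose first derivatives differ from those of (5.4) by less than $\delta$ in the supremum norm on $\mathbb R^{n+p}$. We take $\delta$ small. Then $z\mapsto s(z)$ is a diffeomorphism of $\mathbb R^{n+p}$. We use $s$ as coordinates and put $\bar z=s^{-1}(0)$.

*Step 2: the feasible set.* The set $\{\lambda\ge0\mid A\lambda=A\mathbf 1\}$ consists of the nonnegative vectors $\mathbf 1-V\xi$, $\xi\in\mathbb R^n$. It is a copy of the polar polytope, and the zero sets of its points are the faces in $\Delta$. Thus, for (5.4):

- the $a_i$ are positively linearly independent;
- if $J$ is a facet, then $(a_i)_{i\notin J}$ is a basis in which $b$ has positive coordinates;
- if $J\notin\Delta$, then $b\notin\operatorname{cone}\{a_i\mid i\notin J\}$.

These properties persist under small changes of $(A,b)$; for the third, use that the first keeps the multipliers bounded. So they hold at every $z$ for all data in $\mathcal U$. In particular MFCQ holds wherever $s\ge0$, and
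$$Z=\{s\ge0\mid\operatorname{supp}s\in\Delta\}.$$

*Step 3: the objective.* Let $\hat F(s)$ be $F-F(\bar z)$ in the coordinates $s$, and let $\eta=1/25$. For small $\delta$,
$$|\nabla\hat F(s)-\kappa-s|\le\eta(1+|s|),\qquad\big|\hat F(s)-\kappa^Ts-\tfrac12|s|^2\big|\le\eta\big(|s|+\tfrac12|s|^2\big).\tag{5.5}$$
The first inequality follows from the chain rule, and the second by integration. Hence $\hat F$ is coercive. We claim:

(i) $\hat F(s)\ge0$ if $s\ge0$ and $s_N=0$;

(ii) $\hat F(s)\le-|s|/4$ if $s\ge0$, $\operatorname{supp}s\subset N$ and $|s|\le1$;

(iii) $\hat F(s)\le-1/16$ at every W-stationary point with $s\ne0$.

Claims (i) and (ii) follow from (5.5), since $\kappa^Ts\ge|s|$ in the first case and $\kappa^Ts\le-|s|$ in the second.

For (iii), the zero set of $\lambda$ belongs to $\Delta$, so the $a_i$ with $\lambda_i>0$ span $\mathbb R^p$. As $\sigma_i=0$ for these indices, $w=0$. Then $\nabla\hat F(s)=c$, which vanishes on $\operatorname{supp}s$. For $i\in\operatorname{supp}s$, (5.5) gives
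$$1-|s|\le|\kappa_i+s_i|\le\eta(1+|s|),$$
so $|s|\ge1/2$. Also $s^T\nabla\hat F(s)=0$, which gives $\kappa^Ts\le-|s|^2+\eta|s|(1+|s|)$. Therefore
$$\hat F(s)\le-\tfrac12|s|^2+\eta\big(2|s|+\tfrac32|s|^2\big)\le-\tfrac14|s|^2\le-\tfrac1{16}.$$

*Step 4: the lower level sets.* Put
$$C=\{s\in Z\mid\operatorname{supp}s\subset N\},\qquad Y=C\cap\{|s|\le1\},\qquad Y'=C\cap\{|s|=1\}.$$
The set $Y$ is a cone over $Y'\cong\Delta_N$, so $H_\ell(Y,Y')\cong\tilde H_{\ell-1}(\Delta_N)$. The inclusion $(Y,Y')\subset(C,C\setminus\{0\})$ induces an isomorphism in homology.

Define
$$\chi(s)=\max\Big\{0,\ \max_{J\notin\Delta}\min_{i\in J}s_i\Big\}.$$
The map $s\mapsto(s-\chi(s)\mathbf 1)_+$ is a continuous retraction of $\mathbb R^m$ onto $Z$. Following it by setting the coordinates outside $N$ to zero gives a retraction $\pi:\mathbb R^m\to C$. By (i), $\pi$ does not vanish on the compact set $Z\cap\{\hat F\le-1/40\}$. So it does not vanish on a neighborhood of that set.

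Let $(\mathcal E_k)$ be admissible, let $k$ be large, and write $\mathcal M_k^\alpha=\mathcal M_k\cap\{\hat F\le\alpha\}$. By coercivity and (A1), $\mathcal M_k^1$ is compact and contains finitely many stationary points. Choose $\varepsilon\in(1/40,1/20)$ such that none of them has value $\pm\varepsilon$. By (A2), (ii) and the property of $\pi$ just proved, there are maps of pairs
$$(Y,Y')\longrightarrow(\mathcal M_k^{\varepsilon},\mathcal M_k^{-\varepsilon})\longrightarrow(C,C\setminus\{0\}).$$
The first is the map in (A2), and the second is $(z,u)\mapsto\pi(s(z))$.

The composition is $\pi\circ\psi_k$, where $\psi_k:Y\to\mathbb R^m$ tends uniformly to the inclusion. For large $k$, the homotopy $\pi((1-\vartheta)s+\vartheta\psi_k(s))$, $0\le\vartheta\le1$, does not vanish on $Y'$. So the composition induces an isomorphism, and the first map is injective in homology. By (5.3),
$$\dim H_\ell(\mathcal M_k^\varepsilon,\mathcal M_k^{-\varepsilon})\ge\binom{\nu-1}{\ell}.$$

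Lemma 2.3 gives that many stationary points with $|\hat F|<1/20$. Their $z$-components are bounded. By (A3) and (iii), they can accumulate only at $\bar z$. □

The bound applies to the two schemes of Section 3.

**Proposition 5.2.** *For almost every small perturbation (4.1) of (5.4), both $\mathcal Q_\tau$ and $\mathcal G_\tau$ are admissible along every sequence $\tau_k\to0^+$.*

**Proof:** Almost every perturbed problem is regular, and its constant vectors $a_i$ are positively linearly independent. Lemma 3.1 and Theorems 3.1 and 3.2 then give (A1), (A3) and the first part of (A2).

The follower solves a linear program that is strictly feasible, and whose dual is strictly feasible too. For each $x$, the dual optimum is attained at one of finitely many vertices $\lambda^*$, and the support of $\lambda^*$ is a basis. So the solution $y(x)$ is unique, and $Z$ is its graph.

The minimizer $y_t(x)$ of $f-\sum t_i\log s_i$ is continuous in $x$. With $\lambda=t/s$ it gives a feasible point of $\mathcal Q(t)$. Its duality gap is $\sum t_i$, so $(\lambda^*)^Ts(x,y_t(x))\le\sum t_i$. Hence $|y_t(x)-y(x)|=O(|t|)$ uniformly in $x$, which gives the maps in (A2). □

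## 6. CONCLUSIONS

The generic theory of parametric schemes does not carry over unchanged from MPCCs to bilevel programs. Three of the four schemes that are generically JJT-regular in [1] lose this property on an open set.

The fourth, $\mathcal Q_\tau$, generically has only Type 1 stationary points for small $\tau$ near a point satisfying MFCQ. For fixed $n$, however, its worst-case multiplicity is $\Theta(p^n)$, and weights with bounded ratios do not remove the lower bound. For $n\ge2$ the graded scheme has worst-case multiplicity $\Theta(p^{\lfloor n/2\rfloor})$, the least possible order for an admissible approximation. For even $n$, the bounds of Theorems 3.2 and 5.2 are both
$$(1+o(1))\,\frac{(p/2)^{n/2}}{(n/2)!},\qquad p\to\infty .$$

These are worst-case statements about $\tau\to0$, and they do not say that grading helps on every instance. We have not determined the leading constant for $\mathcal Q_\tau$ when $n\ge2$, nor the optimal constant for odd $n$. We have also not treated leader constraints, points where MFCQ fails, or the singularities of the two schemes away from $\tau=0$.
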